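# The Individual Secrecy Capacity Region of the Gaussian Multiple Access Wire-Tap Channel with Well-Separated Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $K$-user Gaussian Multiple Access Wire-Tap Channel (GMAC-WT) under the individual secrecy constraint of Tekin and Yener: each message must stay secret even if all other codewords are revealed to the wire-tapper. User $k$ has power $P_k$ and wire-tapper gain $h_k<1$, and the channel need not be degraded. We determine the entire perfect-secrecy capacity region when $(h_{k+1}+1/P_{k+1})(P_1+\dots+P_k+2/h_k)\le 1/12$ for every $k<K$. Superposition of Gaussian wire-tap codes with power back-off is optimal, and no time-sharing is needed. For two users, $(h_2+1/P_2)(P_1+1/h_1)\le 1/10$ suffices, and the same formula fails once this product exceeds $e/(e-1)$. For arbitrary gains and powers, including the degraded channel, we determine every lexicographic corner point of the region. The converse rests on a new inequality: under a separation condition, any signal that supports the secrecy rate of a Gaussian input of power $p$ limits another user's secrecy rate at least as much as Gaussian noise of power $p$ does.

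## I. Introduction

Wyner, in [1], showed that a wire-tapper with a degraded observation can be kept ignorant of a message sent at a positive rate. Leung-Yan-Cheong and Hellman, in [2], found the secrecy capacity of the Gaussian case. Tekin and Yener, in [3], introduced the GMAC-WT with two secrecy constraints. Under the *collective* constraint, users rely on one another's signals for cover. Under the *individual* constraint, a message must be protected even when all other users are compromised. For the degraded channel, they gave achievable regions and established the secrecy sum capacity. The capacity regions were left open. In [4], they bounded each rate under the individual constraint by the single-user secrecy capacity, and each sum of rates by the capacity without secrecy.

Most later work concerns the collective constraint. Cooperative jamming was introduced in [5]. Ekrem and Ulukus, in [6], gave outer bounds within half a bit for a weak wire-tapper. He and Yener, in [7], showed that structured codes outperform Gaussian codes on non-degraded channels, and Xie and Ulukus, in [8], found the secure degrees of freedom region.

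With two users, the individual constraint gives the Gaussian multiple access channel with two confidential messages [9], [10], in which each user overhears the other. Liang and Poor [9] solved the Gaussian case with a common message and one confidential message, and gave achievable rates for two confidential messages. We are not aware of a published determination of the whole Gaussian region with two or more confidential messages.

The obstacle is that the receiver need not decode the randomization that the users add for secrecy. Lattice codes can make the randomization of several users overlap, so that the receiver pays for it only once. A converse must show that no structure of this kind helps.

In this paper, we prove such a converse for any number of well-separated users, and obtain the entire capacity region for them (Theorem 2). The result extends to tiers of users with a common gain, where a single tier gives back the perfect-secrecy sum capacity of [3]. For two users, we show that the separation condition is within a factor of 16 of being necessary for this form of the region (Theorem 3). With no separation condition, we find all lexicographic corner points (Theorem 4). We do not determine the whole region for users of comparable strength. In particular, Theorem 2 does not apply to two users with equal gains.

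The choice of powers in the converse follows Bergmans [11], with Lemma 3 below in place of the entropy power inequality. To prove that lemma, we travel from the wire-tapper's observation to the receiver's through auxiliary observations normalized by a Gaussian reference. We take this device from Tan and Jafar [12], who used it for the sum capacity of the interference channel. The paths here are different, and must be exact even for users who do not spend all their power. Lemma 1 is a form of the crossing property of the minimum mean-square error (MMSE) [13], [14]. Theorem 4 is analogous to the corner point theorem of Polyanskiy and Wu [15].

A word on notation: bold letters are vectors of length $n$, and $\mathbf N$ is standard Gaussian noise independent of the inputs. We write $\operatorname{var}\mathbf X=\frac1n E\|\mathbf X-E\mathbf X\|^2$. The symbol $\preceq$ is the positive semidefinite order, $e_1,e_2$ are the unit vectors of $\mathbb R^2$, and $\mathbf 1=e_1+e_2$. Logarithms are natural, except in Section VI.

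## II. System Model and Problem Statement

We use the standard form of [3]. The receiver and the wire-tapper observe

$$\mathbf Y=\sum_{k=1}^K\mathbf X_k+\mathbf N_M,\qquad \mathbf Z=\sum_{k=1}^K\sqrt{h_k}\,\mathbf X_k+\mathbf N_W,$$

where the noises are standard Gaussian and $h_k\ge0$. User $k$ maps a uniform message $W_k$ and private randomness to a codeword with $\|\mathbf X_k\|^2\le nP_k$, where $P_k>0$. Messages and randomness are independent across users. The degraded channel of [3] has $h_1=\dots=h_K<1$.

### A. The Secrecy Measure

The leakage of user $k$ is measured with all other codewords, $\mathbf X_{k^c}$, given to the wire-tapper:

$$\tfrac1n I(W_k;\mathbf Z\mid\mathbf X_{k^c})=\tfrac1n I(W_k;\sqrt{h_k}\,\mathbf X_k+\mathbf N).\tag{1}$$

Requiring (1) to vanish for every $k$ is the individual constraint of [3] with perfect secrecy.

### B. The Secrecy Capacity Region

**Definition 1.** A tuple $(R_1,\dots,R_K)$ is *achievable* if there are codes with $n\to\infty$ whose rates tend to it, and whose error probability and leakages (1) tend to zero. The closure of the set of achievable tuples is denoted by $\mathcal C$.

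### C. Some Preliminary Definitions

Let $C(x)=\frac12\log(1+x)$. For $0\le\gamma<1$, let $f_\gamma(p)=C(p)-C(\gamma p)$, which is strictly increasing in $p$. For a power vector $q$ with $0\le q_k\le P_k$, define

$$G_k(q)=C\Big(\frac{q_k}{1+q_1+\dots+q_{k-1}}\Big)-C(h_kq_k),$$

$$\mathcal G=\bigcup_q\big\{R:\ 0\le R_k\le [G_k(q)]^+\text{ for all }k\big\}.$$

For a bounded random vector $\mathbf U$, define

$$D_\gamma(\mathbf U)=\tfrac1n\big[I(\mathbf U;\mathbf U+\mathbf N)-I(\mathbf U;\sqrt\gamma\,\mathbf U+\mathbf N)\big].$$

This is the secrecy rate that $\mathbf U$ supports against a wire-tapper of gain $\gamma$.

## III. An Achievable Secrecy Rate Region

The following is the superposition scheme of [3], with successive decoding and unequal gains.

**Theorem 1.** *For all gains and powers, $\mathcal G\subseteq\mathcal C$.*

*Proof.* Silence any user with $G_k(q)\le0$, which can only help the others. Each remaining user draws a Gaussian codebook with power just below $q_k$ and rate just below $C(q_k/(1+q_1+\dots+q_{k-1}))$. The codebook is divided into bins of rate just above $C(h_kq_k)$, and the user sends a random codeword from the bin indexed by its message.

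The receiver decodes and subtracts whole codewords in the order $K,\dots,1$. By (1), each secrecy constraint involves a single user, and it holds by [2]. $\square$

## IV. Secrecy Capacity Region for Well-Separated Users

**Theorem 2.** *Suppose that $0<h_k<1$ for $k<K$, that $0\le h_K<1$, and that*

$$\Big(h_{k+1}+\frac1{P_{k+1}}\Big)\Big(P_1+\dots+P_k+\frac2{h_k}\Big)\le\frac1{12},\qquad k=1,\dots,K-1.\tag{2}$$

*Then $\mathcal C=\mathcal G$. For $K=2$, condition (2) may be replaced by*

$$\Big(h_2+\frac1{P_2}\Big)\Big(P_1+\frac1{h_1}\Big)\le\frac1{10}.\tag{3}$$

The proof uses three lemmas.

### A. Normalized Observations

Let $\mathbf U$ and $\mathbf X$ be independent bounded vectors, and let $\mathbf V$ be the $2\times n$ matrix with these rows. For a $2\times2$ matrix $\Gamma\succeq0$, let $\mathbf T$ be $\Gamma^{1/2}\mathbf V$ plus standard Gaussian noise, and put

$$\Sigma=\tfrac1nE\big[(\mathbf V-E[\mathbf V|\mathbf T])(\mathbf V-E[\mathbf V|\mathbf T])^{\mathsf T}\big].$$

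We use the matrix I-MMSE identity [16]–[18]: $I(\mathbf V;\mathbf T)$ is continuously differentiable in $\Gamma$, and

$$dI(\mathbf V;\mathbf T)=\tfrac n2\operatorname{tr}(\Sigma\,d\Gamma).\tag{4}$$

Fix *reference powers* $p,q\ge0$, and let $Q=\operatorname{diag}(p,q)$. They need not equal the true variances. Call $B\succeq0$ *admissible* if $Q^{1/2}BQ^{1/2}\prec I$. For such $B$, set

$$L=(I-QB)^{-1},\qquad \Gamma=BL,\qquad M=Q-QBQ.$$

Then $\Gamma\succeq0$, $L=I+Q\Gamma$, $M=L^{-1}Q$ and $d\Gamma=L^{\mathsf T}(dB)L$. Define

$$F(B)=\tfrac2nI(\mathbf V;\mathbf T)-\log\det L,\qquad \Phi(B)=L(M-\Sigma)L^{\mathsf T}.$$

Since $d\log\det L=\operatorname{tr}(M\,d\Gamma)$, (4) gives

$$dF=-\operatorname{tr}(\Phi\,dB).\tag{5}$$

**Lemma 1.** *If $B\preceq B'$ are admissible, then $\Phi(B)\preceq\Phi(B')$.*

*Proof.* Primes denote quantities at $B'$. The formula for $d\Gamma$ shows that $\Delta=\Gamma'-\Gamma\succeq0$. The observation at $\Gamma'$ is therefore equivalent to $\mathbf T$ together with $\mathbf T_1$, which is $\Delta^{1/2}\mathbf V$ plus independent standard noise.

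Let $\hat{\mathbf V}=E[\mathbf V|\mathbf T]$, and estimate $\mathbf V$ by $\hat{\mathbf V}+M'\Delta^{1/2}(\mathbf T_1-\Delta^{1/2}\hat{\mathbf V})$. With $A=I-M'\Delta=L'^{-1}L$, this gives

$$\Sigma'\preceq A\Sigma A^{\mathsf T}+M'\Delta M'.$$

Since $AM=M'$, we also have $M'=AMA^{\mathsf T}+M'\Delta M'$. Subtracting gives $M'-\Sigma'\succeq A(M-\Sigma)A^{\mathsf T}$. Multiply by $L'$ on the left and $L'^{\mathsf T}$ on the right. $\square$

The same construction for $\mathbf U$ alone, with reference $p$, gives scalar functions $F_U(u)$ and $\varphi_U(u)=-F_U'(u)$ on $0\le u<1/p$. The argument $u$ corresponds to noise variance $1/u-p$. Define $\varphi_X$ with reference $q$, and define $\varphi_S$ for $\mathbf S=\mathbf U+\mathbf X$ with reference $p+q$.

These functions are nondecreasing by Lemma 1, and $\varphi_U(0)=p-\operatorname{var}\mathbf U$. From the definitions,

$$D_\gamma(\mathbf U)-f_\gamma(p)=-\frac12\int_{1/(p+1/\gamma)}^{1/(p+1)}\varphi_U(u)\,du.\tag{6}$$

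The matrix $B=u\mathbf 1\mathbf 1^{\mathsf T}$ describes an observation of $\mathbf S$. A diagonal $B$ describes separate observations of the independent vectors $\mathbf U$ and $\mathbf X$. Hence

$$\mathbf 1^{\mathsf T}\Phi(u\mathbf 1\mathbf 1^{\mathsf T})\mathbf 1=\varphi_S(u),\qquad \Phi(\operatorname{diag}(u,v))=\operatorname{diag}(\varphi_U(u),\varphi_X(v)).\tag{7}$$

For $r>p$ and $z>q$, we have $\mathbf 1\mathbf 1^{\mathsf T}/(r+z)\preceq\operatorname{diag}(1/r,1/z)$. Lemma 1 then gives a form of Stam's inequality:

$$\varphi_S\big(1/(r+z)\big)\le\varphi_U(1/r)+\varphi_X(1/z).\tag{8}$$

### B. Leakage Along a Path

Let $W$ be a finite random variable with $(W,\mathbf X)$ independent of $\mathbf U$. Fix $h\ge0$ with $h(1+p)<1$, and define

$$\mathcal R=\tfrac1n\big[I(W;\mathbf U+\mathbf X+\mathbf N)-I(W;\sqrt h\,\mathbf X+\mathbf N)\big],$$

$$a=1+p,\qquad y=a+q,\qquad z=q+1/h,\qquad G=C(q/a)-C(hq).$$

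If $h=0$, read $1/z=0$. Define the *level* of $B$ by

$$\lambda(B)=B_{11}+\frac{qB_{12}^2}{1-qB_{22}}.$$

A matrix $B\succeq0$ is admissible whenever $qB_{22}<1$ and $\lambda(B)\le1/a$.

**Lemma 2.** *Let $B(s)$ be a piecewise smooth admissible path from $\operatorname{diag}(g,1/z)$, for some $g\ge0$, to $\mathbf 1\mathbf 1^{\mathsf T}/y$. Suppose that $\dot B=cc^{\mathsf T}-xe_1e_1^{\mathsf T}$ with $c(s)\in\mathbb R^2$ and $x(s)\ge0$. Then*

$$2(\mathcal R-G)\le\int\Big[(\dot\lambda+x)\,\varphi_U(\lambda)-c^{\mathsf T}\Phi(B)c\Big]ds.\tag{9}$$

*Proof.* Let $\ell(B)=\frac2nI(W;\mathbf T)$ and $\ell_X(B)=\frac2nI(\mathbf X;\mathbf T)$. At the start of the path, $\Gamma$ is diagonal with $\Gamma_{22}=h$. At the end, $\Gamma=\mathbf 1\mathbf 1^{\mathsf T}$. Thus $\ell$ increases by $2\mathcal R$ in total.

Let $\Sigma_W$ and $\Sigma_X$ be the error matrices when $W$ or $\mathbf X$, respectively, is also given. Once $\mathbf X$ is known, $W$ carries no further information about $\mathbf V$, so $\Sigma\succeq\Sigma_W\succeq\Sigma_X$. By (4) and its conditional versions,

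$$0\preceq\nabla\ell=L(\Sigma-\Sigma_W)L^{\mathsf T}\preceq L(\Sigma-\Sigma_X)L^{\mathsf T}=\nabla\ell_X.$$

Consequently, $\dot\ell\le c^{\mathsf T}(\nabla\ell_X)c$.

Given $\mathbf X$, the matrix $\mathbf T$ is an observation of $\mathbf U$ at signal-to-noise ratio $\Gamma_{11}$. Inverting the $2\times 2$ matrix $I-QB$ gives

$$1+p\Gamma_{11}=(1-qB_{22})\det L,\qquad \frac{\Gamma_{11}}{1+p\Gamma_{11}}=\lambda(B).$$

The chain rule therefore yields

$$\ell_X(B)=F(B)-F_U(\lambda(B))-\log(1-qB_{22}).$$

Differentiate this in the direction $cc^{\mathsf T}$. In that direction, $\lambda$ has derivative $\dot\lambda+x$ and $B_{22}$ has derivative $\dot B_{22}$. By (5), the first two terms give the integrand in (9). The last term integrates to $\log\frac{1-q/z}{1-q/y}=2G$. $\square$

### C. The Interference Inequality

**Lemma 3.** *Let $0<\gamma<1$, and suppose that $D_\gamma(\mathbf U)\ge f_\gamma(p)$. Then $\mathcal R\le C\big(q/(1+p)\big)-C(hq)$ in each of the following cases:*

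*(a) $q>0$, $\operatorname{var}\mathbf X\le q$ and $(h+1/q)(p+1/\gamma)\le3/28$;*

*(b) $h>0$, $D_{h/2}(\mathbf U+\mathbf X)\le f_{h/2}(p+q)$ and $h(p+1/\gamma)\le1/12$.*

Part (a) treats a user limited by its own power. Part (b) treats a user that holds back to leave room for later users.

*Proof.* Put $u_0=1/(p+1/\gamma)<1/a$. By (6) and monotonicity,

$$\int_{u_0}^{1/a}\varphi_U\le0,\qquad \varphi_U\le0\ \text{ on }[0,u_0].\tag{10}$$

In each case we construct a path of three legs, along which the right side of (9) is nonpositive.

*Part (a).* Define

$$\theta=h+1/q,\qquad \rho=q/y,\qquad v_0=h+\theta,\qquad v_1=h+3\theta,$$

$$b(v)=\frac v{1+qv},\qquad \Lambda(v)=\frac{\rho^2(v+1/q)^2}{v},\qquad g=\Lambda(v_1).$$

The function $\Lambda$ is convex, is increasing for $v\ge1/q$, and has $\Lambda(1/a)=1/a$. Also $v_0\ge1/q$ and $g=16\rho^2\theta^2/(h+3\theta)\le16\theta/3$. The hypothesis gives

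$$g+4\rho^2\theta\le 28\theta/3\le u_0,\qquad v_1\le4\theta<1/a.\tag{11}$$

*Leg 1.* Let $B=\operatorname{diag}(g,1/z)+s\,cc^{\mathsf T}$ for $0\le s\le1$, where

$$c_2^2=b(v_0)-\frac1z=\frac1{2q^2\theta},\qquad c_1c_2=\frac1y.$$

Then $c_1^2=2\rho^2\theta$. The level rises from $g$ by $c_1^2+q(1+qv_0)/y^2=4\rho^2\theta$. By (10) and (11), the first term of (9) contributes at most zero.

By Lemma 1 and (7),

$$c^{\mathsf T}\Phi c\ge c_1^2\varphi_U(g)+c_2^2\varphi_X(1/z).$$

Here $\varphi_X(1/z)\ge\varphi_X(0)=q-\operatorname{var}\mathbf X\ge0$. So this leg contributes at most $-2\rho^2\theta\,\varphi_U(g)$.

*Leg 2.* Decrease $B_{11}$ from $g+c_1^2$ to $1/(y^2b(v_0))$. This is a decrease because $c_2^2\le b(v_0)$. Here $c=0$ and $\dot\lambda+x=0$, so the contribution is zero.

*Leg 3.* Follow the rank-one matrices

$$B=\begin{pmatrix}1/(y^2b(v))&1/y\\ 1/y&b(v)\end{pmatrix},\qquad v_0\le v\le1/a,$$

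which end at $\mathbf 1\mathbf 1^{\mathsf T}/y$. On this leg, $c$ is a multiple of $e_2$ and $x\ge0$. Moreover,

$$\lambda=\Lambda(v),\qquad \dot\lambda+x=\Big(\frac{qB_{12}}{1-qB_{22}}\Big)^2\,\dot b=\rho^2.$$

By Lemma 1, $\Phi_{22}(B)\ge\varphi_X(0)\ge0$.

All levels on the path are at most $1/a$, so the path is admissible. Lemma 2 gives

$$2(\mathcal R-G)\le\rho^2\Big[\int_{v_0}^{1/a}\varphi_U(\Lambda(v))\,dv-2\theta\,\varphi_U(g)\Big].$$

Let $v_2\in[v_1,1/a)$ satisfy $\Lambda(v_2)=u_0$, and split the integral at $v_1$ and $v_2$.

- The interval $[v_0,v_1]$ has length $2\theta$, and $\Lambda\le g$ on it. Its contribution is at most $2\theta\varphi_U(g)$.
- On $[v_1,v_2]$, the integrand is nonpositive by (10).
- On $[v_2,1/a]$, the function $\Lambda$ lies below its chord. Since $\varphi_U$ is nondecreasing, the average of $\varphi_U(\Lambda(v))$ is at most the average of $\varphi_U$ over $[u_0,1/a]$. This is nonpositive by (10).

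Hence $\mathcal R\le G$.

*Part (b).* Write $\sigma^2=1/h$. The hypothesis gives $12/\sigma^2\le u_0$ and $a<\sigma^2/12$. Define

$$\tau=\tfrac34\sigma^2,\qquad t=q+\tau,\qquad c_2^2=\frac1t-\frac1z,\qquad c_1c_2=\frac1t.$$

Then $c_1^2=1/t+4/\sigma^2\le16/(3\sigma^2)$. Put $g=1/\tau+c_1^2\le20/(3\sigma^2)$.

*Leg 1.* Let $B=\operatorname{diag}(g,1/z)+s\,cc^{\mathsf T}$ for $0\le s\le1$. The level rises from $g$ by $c_1^2+1/\tau-1/t=16/(3\sigma^2)$, so it stays at most $12/\sigma^2\le u_0$. As in part (a), this leg contributes at most $-c_1^2\varphi_U(g)-c_2^2\varphi_X(1/z)$.

*Leg 2.* Decrease $B_{11}$ to $1/t$. The contribution is zero.

*Leg 3.* Let $B=u\mathbf 1\mathbf 1^{\mathsf T}$, with $u$ rising from $1/t$ to $1/y$. The level rises from $1/\tau$ to $1/a$, and $x=0$.

The path is admissible. Lemma 2 and (7) give

$$2(\mathcal R-G)\le\Big[\int_{1/\tau}^{1/a}\varphi_U-c_1^2\varphi_U(g)\Big]-\Big[c_2^2\varphi_X(1/z)+\int_{1/t}^{1/y}\varphi_S\Big].\tag{12}$$

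The first bracket is nonpositive. Indeed, the interval $[1/\tau,g]$ has length $c_1^2$ and contributes at most $c_1^2\varphi_U(g)$, while (10) handles $[g,1/a]$.

For the second bracket, take $r=\sigma^2/12$. Let $m_0=\varphi_S(1/(z+r))$, and let $m_1$ be the average of $\varphi_S$ over $[1/t,1/y]$. Then $m_0\le m_1$. By (8) and (10), $\varphi_X(1/z)\ge m_0$. So the second bracket is at least

$$\Big(\frac1y-\frac1z\Big)\big[\alpha m_0+(1-\alpha)m_1\big],\qquad \alpha=\frac{y(z-t)}{t(z-y)}.$$

Put $\zeta=p+q+2\sigma^2$. By (6) and the hypothesis on $\mathbf U+\mathbf X$, the average of $\varphi_S$ over $[1/\zeta,1/y]$ is nonnegative. Splitting this interval at $1/(z+r)$ and using monotonicity, we get

$$0\le\alpha'm_0+(1-\alpha')m_1,\qquad \alpha'=\frac{y(\zeta-z-r)}{(z+r)(\zeta-y)}.$$

It remains to check that $\alpha\le\alpha'$. This follows from

$$\frac{z-t}{z-y}\cdot\frac{z+r}{t}\le\frac3{11}\cdot\frac{13}9<\frac{11}{24}\le\frac{\zeta-z-r}{\zeta-y}.$$

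Thus the second bracket of (12) is nonnegative, and $\mathcal R\le G$. $\square$

### D. Proof of Theorem 2

Achievability is Theorem 1. For the converse, take a sequence of codes as in Definition 1. Let $\mathbf S_k=\mathbf X_1+\dots+\mathbf X_k$, and let

$$\mathcal R_k=\tfrac1n\big[I(W_k;\mathbf S_k+\mathbf N)-I(W_k;\sqrt{h_k}\,\mathbf X_k+\mathbf N)\big].$$

The output $\mathbf Y$ is $\mathbf S_k+\mathbf N_M$ plus independent signals. Fano's inequality and (1) therefore give $R_k\le\mathcal R_k+o(1)$.

Set $\gamma_1=h_1$, and set $\gamma_k=h_k/2$ for $k\ge2$. For each code, we choose $q_k\in[0,P_k]$ successively. With $p_k=q_1+\dots+q_k$, the choices will satisfy

$$\mathcal R_k\le G_k(q)\quad(k\le K),\qquad D_{\gamma_k}(\mathbf S_k)\ge f_{\gamma_k}(p_k)\quad(k<K).\tag{13}$$

*The first user.* With reference $P_1$, the function $\varphi_{X_1}$ is nonnegative. So (6) gives $0\le D_{h_1}(\mathbf X_1)\le f_{h_1}(P_1)$. Choose $q_1$ so that $f_{h_1}(q_1)=D_{h_1}(\mathbf X_1)$.

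Given $W_1$, the observation at gain $h_1$ is still a degraded version of the observation at gain one. Hence $\mathcal R_1\le D_{h_1}(\mathbf X_1)=G_1(q)$.

*A user $k$ with $1<k<K$.* By (2), $\gamma_k\le\gamma_{k-1}$. Apply (10) to $\mathbf S_{k-1}$ with reference $p_{k-1}$ and $\gamma=\gamma_{k-1}$. Together with (6), it shows that $D_{\gamma_k}(\mathbf S_{k-1})\ge f_{\gamma_k}(p_{k-1})$.

At every signal-to-noise ratio, the MMSE of $\mathbf S_k$ is at least that of $\mathbf S_{k-1}$, as one sees by revealing $\mathbf X_k$. By (4), it follows that

$$D_{\gamma_k}(\mathbf S_k)\ge f_{\gamma_k}(p_{k-1}).$$

We now use Lemma 3 with $\mathbf U=\mathbf S_{k-1}$, $\mathbf X=\mathbf X_k$, $p=p_{k-1}$ and $\gamma=\gamma_{k-1}$. Condition (2) supplies the numerical hypotheses of both parts.

- If $D_{\gamma_k}(\mathbf S_k)\ge f_{\gamma_k}(p_{k-1}+P_k)$, take $q_k=P_k$ and apply part (a).
- Otherwise, choose $q_k\in[0,P_k)$ so that $D_{\gamma_k}(\mathbf S_k)=f_{\gamma_k}(p_{k-1}+q_k)$, and apply part (b).

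In both cases, (13) holds for $k$.

*The last user.* Take $q_K=P_K$ and apply part (a). When $K=2$, only this part is used, with $\gamma=h_1$. Condition (3) then suffices because $1/10<3/28$.

The vectors $q$ lie in a compact box. Passing to a convergent subsequence gives $R\in\mathcal G$. $\square$

**Corollary 2.1.** *Suppose that the users form $K$ tiers, and that the users in tier $k$ have a common gain $h_k$ and total power $P_k$. Under the hypotheses of Theorem 2, the region of achievable tier sum-rates is $\mathcal G$.*

*Proof.* Treat each tier as one user that sends the sum of its members' signals. The variance of this sum is at most $P_k$, and the converse uses only this fact and boundedness. By the chain rule and independence, the leakage of the tier is at most the sum of its members' leakages (1). So the converse applies.

For achievability, divide time within each tier in proportion to the members' powers, as in [3]. Each member transmits at power $q_k$ during its share. $\square$

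### E. Necessity of Separation

**Theorem 3.** *Let $K=2$, $0<h_1<1$ and $0\le h_2<1$. If $\mathcal C=\mathcal G$, then*

$$\Big(h_2+\frac1{P_2}\Big)\Big(P_1+\frac1{h_1}\Big)\le\frac e{e-1}.$$

*Proof.* Fix $q\in(0,P_1)$ with $h_2(1+q)<1$. Write

$$a=1+q,\qquad y=a+P_2,\qquad \beta=(q+1/h_1)/a>1,\qquad \theta=h_2+1/P_2.$$

Near this value of $q$, the boundary of $\mathcal G$ is the smooth curve $(f_{h_1}(q),G_2(q,P_2))$. Its slope is $-w$, where $w=(P_2/y)\,\beta/(\beta-1)$.

For a fraction $\epsilon$ of the time, let user 1 transmit alone at a large power $P^*$. In the remaining time, use the powers $(q,P_2/(1-\epsilon))$. For small $\epsilon$, this meets both power constraints. If $\mathcal C=\mathcal G$, it cannot increase $wR_1+R_2$ to first order in $\epsilon$. Letting $P^*\to\infty$ in this condition gives

$$w\log\beta\le2\Big(G_2-P_2\frac{\partial G_2}{\partial P_2}\Big)=\int_{h_2}^{1/a}\frac{P_2^2v\,dv}{(1+P_2v)^2}\le\frac{P_2}y\log\frac{1+P_2/a}{1+h_2P_2}.$$

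The last logarithm is at most $\log(1+1/(a\theta))$. Also, $\beta\log\beta/(\beta-1)\ge\max\{1,\log\beta\}$. Hence $1+1/(a\theta)\ge\max\{e,\beta\}$, which implies

$$a\theta\le\frac1{e-1},\qquad \Big(q+\frac1{h_1}\Big)\theta=a\beta\theta\le\frac e{e-1}.$$

The first inequality keeps $h_2(1+q)$ bounded away from one. So every $q\in(0,P_1)$ is allowed, and we may let $q\to P_1$ in the second. $\square$

## V. Corner Points for Arbitrary Gains and Powers

We now drop the separation condition. Number the users in any order, and define $q^*$ successively by

$$q_k^*=\begin{cases}P_k,&\text{if }h_k(1+q_1^*+\dots+q_{k-1}^*)<1,\\ 0,&\text{otherwise.}\end{cases}$$

**Theorem 4.** *For all gains and powers, $(G_1(q^*),\dots,G_K(q^*))$ is the lexicographic maximum of $\mathcal C$. That is, it belongs to $\mathcal C$, and if $R\in\mathcal C$ has $R_j=G_j(q^*)$ for all $j<k$, then $R_k\le G_k(q^*)$.*

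*Proof.* Achievability is Theorem 1. For the converse, fix a sequence of codes for $R$. At stage $k$, let $\mathbf U$ be the sum of the $\mathbf X_j$ with $j<k$ and $q_j^*>0$. Give it the reference $p=q_1^*+\dots+q^*_{k-1}$, and put $a=1+p$.

Since $\operatorname{var}\mathbf U\le p$, we have $0\le\varphi_U(u)\le p/(1-pu)\le pa$ on $[0,1/a]$. We show by induction that $\varphi_U(u)\to0$ for every $u<1/a$. This is trivial for $k=1$.

Take $W=W_k$, $\mathbf X=\mathbf X_k$ and $q=P_k$. Let $0\le h\le h_k$ satisfy $ha<1$. Secrecy at gain $h_k$ implies secrecy at gain $h$, so $R_k\le\mathcal R+o(1)$.

Choose $\tau\in(a,1/h)$, and put $t=q+\tau$. We use a path of two legs.

1. Move along the straight line from $\operatorname{diag}(0,1/z)$ to $\mathbf 1\mathbf 1^{\mathsf T}/t$. This has the form required in Lemma 2, with $c_2^2=1/t-1/z$, $c_1c_2=1/t$ and $x=1/(z-t)$. The level is convex along the line, so it stays at most $1/\tau$.
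2. Continue along $u\mathbf 1\mathbf 1^{\mathsf T}$ from $u=1/t$ to $u=1/y$.

The terms of (9) that contain $\varphi_U$ tend to zero by dominated convergence. Also $\Phi\succeq\Phi(0)\succeq0$. Therefore

$$R_k\le C(P_k/a)-C(hP_k)-\frac12\int_{1/t}^{1/y}\varphi_S+o(1),\qquad \varphi_S\ge0.\tag{14}$$

If $h_ka\ge1$, let $h\uparrow1/a$ in (14). Then $R_k=0=G_k(q^*)$, and $\mathbf U$ is unchanged at the next stage.

If $h_ka<1$, take $h=h_k$ to get $R_k\le G_k(q^*)$. When equality holds, the integral in (14) tends to zero. Since $\varphi_S$ is nonnegative and nondecreasing, $\varphi_S(u)\to0$ for every $u<1/y$. This is the induction hypothesis for the next stage. $\square$

## VI. Numerical Results and Observations

Rates in this section are in bits. Take $(P_1,h_1)=(2,0.5)$ and $(P_2,h_2)=(100,0.01)$. The product in (3) is $0.08$, so Theorem 2 applies. The curved part of the boundary of $\mathcal C$ passes through the following points.

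| $q_1$ | 0 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $R_1$ | 0 | 0.132 | 0.208 | 0.292 |
| $R_2$ | 2.829 | 2.540 | 2.336 | 2.051 |

The single-user secrecy bounds and the sum capacity without secrecy allow the point $(0.292,2.829)$. They are therefore loose by $0.78$ bit at this corner. At $R_1=0.208$, time division gives only $R_2\approx1.26$, although it attains the sum capacity when the gains are equal [3]. Note also that user 1 must leave power unused at every point of the curve except its end.

Theorem 4 applies to the degraded examples of [3], which have $P_1=10$ and $P_2=5$. For $h=0.1$, the corner points are $(1.230,0)$ and $(0.208,1)$, while the sum capacity is $1.339$. For $h=0.5$ and $h=0.9$, both corner points lie on the axes. In those two channels, a user operating at its single-user secrecy capacity leaves no secrecy rate for the other, whatever codes are used.

## VII. Conclusions

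We have determined the perfect individual secrecy capacity region of the GMAC-WT for any number of users satisfying (2), and for two users satisfying (3). In this range, no structured code improves on layered Gaussian wire-tap codes. For all gains and powers, the same scheme attains the lexicographic corner points.

The rest of the boundary remains open for users of comparable strength, including the degraded channel. Theorem 3 shows that time-sharing enlarges $\mathcal G$ there. A complete converse would thus have to be tight for several power allocations at once, whereas each path used here is built around one. Partial secrecy and the collective constraint are not treated in this paper.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

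[3] E. Tekin and A. Yener, "The Gaussian multiple access wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008; arXiv:cs/0605028.

[4] E. Tekin and A. Yener, "The Gaussian multiple access wire-tap channel: wireless secrecy and cooperative jamming," arXiv:cs/0702051, 2007.

[5] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] E. Ekrem and S. Ulukus, "On the secrecy of multiple access wiretap channel," in *Proc. Allerton Conf.*, 2008.

[7] X. He and A. Yener, "Secure degrees of freedom for Gaussian channels with interference: structured codes outperform Gaussian signaling," arXiv:0905.2638, 2009.

[8] J. Xie and S. Ulukus, "Secure degrees of freedom regions of multiple access and interference channels: the polytope structure," arXiv:1404.7478, 2014.

[9] Y. Liang and H. V. Poor, "Multiple-access channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

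[10] R. Liu, I. Marić, R. D. Yates, and P. Spasojević, "The discrete memoryless multiple access channel with confidential messages," in *Proc. IEEE ISIT*, 2006.

[11] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[12] S. Tan and S. A. Jafar, "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

[13] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] R. Bustin, M. Payaró, D. P. Palomar, and S. Shamai, "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

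[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[18] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," in *Proc. IEEE ISIT*, 2018.
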